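\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,tikz,hyperref}
\tikzset{endo/.style={circle,fill,minimum size=6pt,inner sep=0pt},
exo/.style={circle,fill=black!40,minimum size=6pt,inner sep=0pt},
link/.style={->,>=stealth}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{exe}{Example}
\theoremstyle{definition}
\newtheorem{prf}{Proof of Theorem}
\newcommand{\Do}{\mathrm{do}}

\title{Causal Set Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structural causal model with known equations and latent exogenous variables may determine the effect of an intervention only up to an interval. A theorem of Zaffalon, Antonucci and Caba\~nas states that computing this interval is NP-hard already on polytrees. Its proof appeals to the hardness of inference in credal networks. We give a direct proof, by a short reduction from set splitting. It rests on one observation: two independent categorical variables coincide with probability zero exactly when their supports are disjoint. The reduction uses a single graph, the Markovian chain $X\to Z\to Y$ with $X$ and $Y$ Boolean, and so it also strengthens the theorem. For Markovian models, three endogenous variables are the fewest possible unless $\mathrm{P}=\mathrm{NP}$.
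\end{abstract}

\section{Introduction}\label{sec:intro}
In a structural causal model (SCM) \cite{pearl2009}, randomness enters through \emph{exogenous} variables and reaches the \emph{endogenous} ones through deterministic equations. Fig.~\ref{fig:chain}a shows an example, with exogenous nodes in grey. Often we know the equations and have a sample of the endogenous variables, but do not know the exogenous distributions. The model is then \emph{partially specified} (a PSCM). Many exogenous distributions may explain the same sample, and the answer to a causal query is the range of values they give to it.

When the distributions are known and the graph is a polytree, the effect of an intervention can be computed in polynomial time \cite{pearl1988}. Zaffalon, Antonucci and Caba\~nas state that for PSCMs the same task is NP-hard \cite[Thm.~2]{cem}. This theorem motivates their causal EM algorithm, and it is the one we prove here. Both their proof and that of the later journal version \cite[Thm.~3]{journal} draw the hardness from \emph{credal networks}, i.e., Bayesian networks with set-valued parameters, whose relation with PSCMs is developed in \cite{pgm}.

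Three reductions for credal polytrees are relevant. That of da Rocha and Cozman \cite[Thm.~1]{rocha}, from 2002, is the one invoked in \cite{cem,journal}. It adds up the integers $s_i$ of a subset-sum instance along a chain of nodes with $1+\sum_i s_i$ states each. It is therefore only pseudo-polynomial when the model is written out in tables. In 2005, de Campos and Cozman \cite{campos} gave a reduction free of this restriction, in the style of Park and Darwiche's encoding of maximum satisfiability in a polytree \cite{park}. In 2013, Mau\'a et al.\ \cite[Thm.~3]{maua} reached ternary variables, by encoding the partition problem with irrational parameters and controlling the rounding errors. In all three the network grows with the instance. In all three, moreover, the sets of distributions are freely prescribed, whereas in a PSCM they have to arise from data. A second construction is needed to supply those data, and it is left implicit in \cite{cem}.

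We replace both stages with one reduction on five arcs. Given a family of sets, the data force each of two independent exogenous variables to pick an element out of every set. The query is the probability that the two picks coincide. It can vanish exactly when two disjoint sets both meet every member of the family, and this is the set-splitting problem. No credal networks, induction along a chain or numerical estimates are involved.

The ingredients have precedents. Obtaining hardness from two parties who choose separately, and whose choices are then compared, is a classical idea in distributed decision making \cite{pt} and in two-prover games (see \cite{aim} for the case of independent questions, which is ours). Letting an exogenous state list the responses to each treatment follows Balke and Pearl \cite{balke}. Our contribution is to realise such a comparison by a three-variable PSCM and its data. We are not aware of an earlier proof of the theorem on a fixed graph.

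Sect.~\ref{sec:scm} defines the task. Sect.~\ref{sec:hard} states the theorem and describes the reduction. Sect.~\ref{sec:limits} shows that two features of the reduction are unavoidable, and Sect.~\ref{sec:conc} sums up. The proofs are in Appendix~\ref{sec:app}.

\begin{figure}[htp!]
\centering
(a)
\begin{tikzpicture}[scale=0.9]
\node[endo,label=below:{$X$}] (x) at (0,0) {};
\node[endo,label=below:{$Z$}] (z) at (1.5,0) {};
\node[endo,label=below:{$Y$}] (y) at (3,0) {};
\node[exo,label=above:{$W$}] (w) at (0,1) {};
\node[exo,label=above:{$U$}] (u) at (1.5,1) {};
\node[exo,label=above:{$V$}] (v) at (3,1) {};
\draw[link] (x) -- (z);
\draw[link] (z) -- (y);
\draw[link,dashed] (w) -- (x);
\draw[link,dashed] (u) -- (z);
\draw[link,dashed] (v) -- (y);
\end{tikzpicture}
\hspace{1.5cm}(b)
\begin{tikzpicture}[scale=0.9]
\node (s) at (0.75,1.6) {$S_1$};
\node (t) at (2.25,1.6) {$S_2$};
\node (a) at (0,0) {$1$};
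\node (b) at (1.5,0) {$2$};
\node (c) at (3,0) {$3$};
\draw (a) -- (s) -- (b) -- (t) -- (c);
\end{tikzpicture}
\caption{The graph of every PSCM produced by the reduction (a), and the incidence graph $H$ of the family in Ex.~\ref{ex:small} (b).}
\label{fig:chain}
\end{figure}

\section{Structural Causal Models}\label{sec:scm}
We work in the setting of \cite{cem}. Each variable $T$ has a finite set of states $\Omega_T$. A PSCM is based on a directed acyclic graph whose roots are the exogenous variables. Each other variable $T$ is endogenous and is a function $f_T$ of its parents, called its \emph{structural equation} (SE). The SEs must be \emph{jointly surjective}: every joint endogenous state is produced by some joint exogenous state. In particular each SE is surjective. The model is \emph{Markovian} if each endogenous variable has exactly one exogenous parent and shares it with no other. It is \emph{polytree-shaped} if its graph, exogenous nodes included, has no cycles even when directions are ignored.

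A \emph{quantification} assigns a probability mass function to each exogenous variable. These variables are independent, so a quantification determines a joint distribution $P$. Let $\mathcal{D}$ be a list of complete endogenous observations, with relative frequencies $\hat{P}$. We denote by $\mathcal{K}$ the set of quantifications whose endogenous distribution is $\hat{P}$, and call the data \emph{compatible} with the model if $\mathcal{K}\neq\emptyset$.\footnote{In \cite[Thm.~1]{cem}, $\mathcal{K}$ is described by constraints on the conditional relative frequencies, and also as the set of maximisers of the likelihood. On the instances of Sect.~\ref{sec:hard} all these descriptions agree. The constraints whose conditioning event has been observed are those in Eq.~\eqref{eq:K}. And since $\hat{P}$ can be attained, the likelihood is maximal exactly where it is attained.}

The intervention $\Do(X=x)$ replaces $f_X$ by the constant $x$. For an endogenous $Y\neq X$, the \emph{interventional query} $P(Y=y\mid\Do(X=x))$ is the probability of $Y=y$ in the modified model. The task is to compute its minimum and maximum over the compact set $\mathcal{K}$, called its lower and upper \emph{bounds}. The input consists of the query, the data and the SEs, given as tables. Hardness for this task carries over to richer queries and to more succinct encodings of the SEs, such as circuits.

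\section{Hardness on a Three-Variable Chain}\label{sec:hard}
\begin{thm}\label{th:hard}
It is NP-hard to compute the bounds of an interventional query in a polytree-shaped PSCM. In fact, it is NP-hard to decide whether the lower bound of $P(Y=1\mid\Do(X=1))$ is zero, even for Markovian models with the graph in Fig.~\ref{fig:chain}a, Boolean $X$ and $Y$, and compatible data.
\end{thm}

We reduce from \emph{set splitting}. An instance is a family $\mathcal{F}$ of $m$ finite sets, with union $E$. It is \emph{splittable} if there are disjoint $A,B\subseteq E$ that both meet every $S\in\mathcal{F}$. Deciding this is NP-complete \cite{lovasz}, \cite[Problem~SP4]{gj}.\footnote{It is satisfiability in light disguise. Given a CNF formula, take the set $\{p,\neg p\}$ for each variable $p$ and the set $C\cup\{\bot\}$ for each clause $C$, where $\bot$ is a new element. If $A,B$ split this family and, say, $\bot\notin A$, then the literals in $A$ form a satisfying assignment. Conversely, given a satisfying assignment, let $A$ consist of the true literals and $B$ of everything else.} We assume that $m\geq2$ and that each set has at least two elements, the other instances being trivial.

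Let $H$ be the incidence graph of $\mathcal{F}$. Its vertices are the sets $S\in\mathcal{F}$ and the elements $e\in E$, and it has an edge $\{S,e\}$ whenever $e\in S$. In our PSCM, the variables $W$, $X$ and $Y$ are Boolean, $Z$ ranges over the vertices of $H$, $V$ over its edges, and $U=(U_0,U_1)$ over its edges taken in either orientation. The SEs are
\begin{equation}\label{eq:se}
X=W\,,\qquad Z=U_X\,,\qquad Y=1 \text{ if and only if } Z\in V\,.
\end{equation}
The data set has $m^2$ observations of $(X,Z,Y)$, namely
\begin{equation}\label{eq:data}
\text{one copy of }(0,S,1)\text{ and }m-1\text{ copies of }(0,S,0)\,,\quad\text{for each }S\in\mathcal{F}\,.
\end{equation}

This is the whole construction. Both $U$ and $V$ are random edges, each with a set at one end and an element at the other. The data, collected under $X=0$, say that the set ends are uniformly distributed. The intervention $\Do(X=1)$ moves $Z$ to the element end of $U$, and $Y$ then reports whether the two element ends agree.

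\begin{exe}\label{ex:small}
Let $\mathcal{F}$ consist of $S_1=\{1,2\}$ and $S_2=\{2,3\}$, as in Fig.~\ref{fig:chain}b. It is split by $A=\{2\}$ and $B=\{1,3\}$. Take $W=0$, $U$ uniform on $(S_1,2)$ and $(S_2,2)$, and $V$ uniform on $\{S_1,1\}$ and $\{S_2,3\}$. Each of the four observations in Eq.~\eqref{eq:data} then has probability $1/4$, as required. Under $\Do(X=1)$ we always have $Z=2\notin V$, so the query is zero.
\end{exe}

The upper bound for $Y=0$ is one minus the lower bound for $Y=1$, and an approximation within a multiplicative factor tells zero from non-zero. Thus Thm.~\ref{th:hard} immediately gives the following.

\begin{cor}
For the models and data in Thm.~\ref{th:hard}, computing upper bounds is NP-hard too, and so is approximating lower bounds within any multiplicative factor.
\end{cor}

\section{The Limits of the Reduction}\label{sec:limits}
Our data leave some states unobserved: in particular, the query concerns a treatment that was never given. One may ask whether this can be avoided, and whether a shorter chain would do. Standard arguments answer both questions.

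\begin{thm}\label{th:easy}
For a polytree-shaped PSCM and compatible data, the bounds of $P(Y=y\mid\Do(X=x))$ can be computed in polynomial time in each of these cases:
\begin{itemize}
\item[(i)] for each endogenous variable, every joint state of its endogenous parents occurs in $\mathcal{D}$;
\item[(ii)] the model is Markovian and has two endogenous variables.
\end{itemize}
In case (i) the two bounds coincide.
\end{thm}

Unless $\mathrm{P}=\mathrm{NP}$, then, any reduction to this task on polytrees has to use zero counts, and any reduction with Markovian models needs three endogenous variables. Thm.~\ref{th:easy} plays no part in the proof of Thm.~\ref{th:hard}.

\section{Conclusions}\label{sec:conc}
The hardness of causal bounds on polytrees is already present with a Boolean treatment, one mediator, a Boolean outcome and no confounders. Two exogenous distributions have to be optimised together, and keeping their supports apart is set splitting. Like the argument in \cite{cem}, ours lets the number of states grow with the instance. It says nothing about bounded state spaces, for which the long chains of \cite{maua} are the natural starting point.

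\appendix
\section{Proofs}\label{sec:app}
\begin{prf}
The model in Eq.~\eqref{eq:se} and the data in Eq.~\eqref{eq:data} can be written down in polynomial time. The SEs are jointly surjective. Indeed, by our assumptions $H$ has no isolated vertex and has two disjoint edges. So, given $(x,z,y)$, we can take $W=x$, an oriented edge with $U_x=z$, and an edge $V$ that contains or avoids $z$ as $y$ requires.

By independence, $P(x,z)=P(W=x)\,P(U_x=z)$ and $P(x,z,Y=1)=P(x,z)\,P(z\in V)$. Hence a quantification belongs to $\mathcal{K}$ if and only if
\begin{equation}\label{eq:K}
P(W=0)=1\qquad\text{and}\qquad P(U_0=S)=P(S\in V)=\frac1m\quad\text{for each }S\in\mathcal{F}\,.
\end{equation}
In that case $U_0\in\mathcal{F}$, and so $U_1\in E$, with probability one. The query is therefore
\begin{equation}\label{eq:query}
P(Y=1\mid\Do(X=1))=P(U_1\in V)=\sum_{e\in E}P(U_1=e)\,P(e\in V)\,.
\end{equation}

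Choose any elements $a_S,b_S\in S$ for each $S\in\mathcal{F}$. Let $W=0$, let $U$ be uniform on the $m$ pairs $(S,a_S)$, and let $V$ be uniform on the $m$ edges $\{S,b_S\}$. This satisfies Eq.~\eqref{eq:K}, so the data are always compatible. If $A$ and $B$ split $\mathcal{F}$, we can choose every $a_S$ in $A$ and every $b_S$ in $B$. Then each term of the sum in Eq.~\eqref{eq:query} is zero.

Conversely, suppose that the sum is zero for some element of $\mathcal{K}$. Then
\[
A:=\{e\in E: P(U_1=e)>0\}\qquad\text{and}\qquad B:=\{e\in E: P(e\in V)>0\}
\]
are disjoint. Each $S\in\mathcal{F}$ meets $A$, because the event $U_0=S$ has positive probability and implies $U_1\in S$. It meets $B$ likewise, because $P(S\in V)>0$. So $A$ and $B$ split $\mathcal{F}$.

Thus the lower bound is zero if and only if $\mathcal{F}$ is splittable.\qed
\end{prf}

\begin{prf}
(i) We use forward propagation as in \cite{pearl1988}. Fix an element of $\mathcal{K}$. Let $T$ be an endogenous variable, with endogenous parents $\bm{R}=(R_1,\ldots,R_k)$ and exogenous parents $\bm{U}_T$. In a polytree, distinct parents of $T$ are functions of disjoint sets of exogenous variables. They are therefore mutually independent, both before and after the intervention. As every state $\bm{r}$ occurs in $\mathcal{D}$, it follows that $P(f_T(\bm{r},\bm{U}_T)=t)=P(t\mid\bm{r})=\hat{P}(t\mid\bm{r})$. The post-intervention distribution $P'$ thus satisfies $P'(X=x)=1$ and, for $T\neq X$,
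\[
P'(t)=\sum_{\bm{r}}\hat{P}(t\mid\bm{r})\prod_{i=1}^kP'(r_i)\,.
\]
The sum has at most $|\mathcal{D}|$ terms. Evaluating these equations in topological order gives $P'(y)$ in polynomial time, and the result does not depend on the element of $\mathcal{K}$.

(ii) If $X$ is not a parent of $Y$, the query equals $\hat{P}(y)$. Otherwise let $W$ and $V$ be the exogenous parents of $X$ and $Y$. Membership in $\mathcal{K}$ amounts to a condition on $P(W)$ alone, together with $P(f_Y(x',V)=y')=\hat{P}(y'\mid x')$ for each $y'$ and each observed $x'$. These constraints are linear in $P(V)$, and so is the query $P(f_Y(x,V)=y)$. Each bound is therefore the value of a linear program of polynomial size.\qed
\end{prf}

\end{document}
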